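\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\def\emptyset{\varnothing}
\newcommand{\PP}{\mathsf P}
\newcommand{\EE}{\mathsf E}
\newcommand{\av}[2]{\langle #1\rangle_{#2}}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}
\newtheorem{cor}{Corollary}

\title{On recurrence and exact convergence rates\\ for Erlang--Sevastyanov systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Erlang--Sevastyanov system is studied for an arbitrary sequence of arrival intensities. For spread-out service times with finite variance, explicit necessary and sufficient conditions are found for recurrence and for convergence to stationarity at any prescribed polynomial or slower rate. The recurrence criterion is the one for exponential service. It can fail for every service distribution with infinite variance, and for constant service times. Suppose that the system with exponential service converges at rate $t^{-\alpha}$ and that the service intensity is at least $(1+\beta)/(x_0+x)$, with positive $\alpha,\beta\ne1$. Then the rate is $t^{-\min(\alpha,\beta,\alpha\beta)}$, and this exponent is optimal. Under either assumption on the service time, the first correction to Erlang's formulae is computed when the mean number of customers is finite and a regularly varying service tail is the dominant effect.
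\end{abstract}

\section{Introduction}

In the Erlang--Sevastyanov system every customer is served at once, the service times are independent with a common distribution $G$, and the arrival intensity $\lambda_n$ depends on the number $n$ of customers present. Take the mean service time as the unit of time. The stationary probabilities are given by {\em Erlang's formulae}
\begin{equation}\label{erlang}
\pi_n=\pi_0\,\frac{\lambda_0\cdots\lambda_{n-1}}{n!},
\end{equation}
whatever $G$ may be. See \cite{Seva}, \cite{Takacs} for finitely many servers and \cite{Ve77}, \cite{Zachary} for extensions. This insensitivity leaves two questions open. How fast is (\ref{erlang}) approached? And if the weights $\pi_n$ are not summable, does the system still return to the empty state?

For exponential $G$ the system is a birth--death process, for which explicit criteria are classical \cite{KM}, \cite{Chen}. For other $G$ the state has to include a clock for each customer, and the process is not reversible. Veretennikov and Zverkina \cite{VZ} proved polynomial bounds for a single-server system whose service intensity after elapsed time $x$ is at least $C_0/(1+x)$, and named Erlang--Sevastyanov systems as the next object for their approach. Polynomial bounds for these were obtained in \cite{Ve14}, for $\lambda_n\le\Lambda n$ and $C_0$ large enough in terms of $\Lambda$. The papers \cite{Ve14b}, \cite{Zv18}, \cite{Zv20} let the intensities depend on all the elapsed times, which we do not. These works give sufficient conditions and upper bounds. We know of no earlier criterion, for recurrence or for a polynomial rate, that covers general $G$ and arbitrary $(\lambda_n)$.

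This paper gives both criteria when $G$ is spread out and has finite variance. No growth, monotonicity or drift condition is imposed on $(\lambda_n)$. The system is recurrent if and only if $\sum_n(\pi_n\lambda_n)^{-1}=\infty$. A polynomial or slower rate holds if and only if it bounds two explicit quantities. One measures the bottlenecks of the birth--death chain, and the other is, up to a constant factor, the stationary probability of finding a very old customer.

Infinite variance changes both answers. A transient system may become recurrent. Moreover, under a lower bound on the service intensity as in \cite{VZ}, the optimal exponent may be the {\em product} of the exponents of the chain and of the service time, rather than their minimum. We also find the exact asymptotics of the error in Erlang's formulae when a regularly varying service tail dominates.

The proofs study the effect $v(r)$ on a hitting probability of one extra customer with remaining service time $r$. An energy identity controls $v(r)$ for $r$ distributed according to $G$. Comparison with the birth--death chain needs $r$ distributed with the density $1-G$. The link is that, while the extra customer stays, the others form another Erlang--Sevastyanov system, whose stationary measure is exactly the weight in the energy. This makes the norm of $v(r)$ subadditive in $r$, whatever the arrival intensities are.

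Several tools are borrowed. Comparison with independent renewal processes is the idea of Zachary's proof of insensitivity \cite{Zachary}. Estimating crossing probabilities by the energy of a flow is Thomson's principle; see \cite{GL} for non-reversible chains. Weak Poincar\'e inequalities are taken from \cite{RW}, and their connection with Hardy's inequality from \cite{BCR}. Averaging a degenerate energy over time is familiar in kinetic theory \cite{AAMN}, \cite{EGHLM}. The renewal arguments are of a standard kind, cf.\ \cite{Rogozin}, \cite{Thorisson}, and are given in the form needed here.

Section 2 describes the model and states the results. Section 3 collects five lemmas. Sections 4 and 5 treat crossing probabilities and recurrence, and Sections 6--8 treat convergence rates.

\section{The setting and main results}

\subsection{The model}

Throughout, $G$ is a distribution on $(0,\infty)$ with mean one. Put
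\[
\bar G(x)=G((x,\infty)),\qquad q(t)=\int_t^\infty\bar G(x)\,dx,\qquad
Z(t)=\int_0^t(1+x)\bar G(x)\,dx .
\]
The function $Z$ is bounded exactly when $G$ has finite variance. The intensities $\lambda_n\ge0$ are finite, $\lambda_0>0$, and $N=\inf\{n:\lambda_n=0\}\le\infty$ is the number of servers.

A state $X$ is a finite unordered collection of at most $N$ pairs $(x,r)$, the elapsed and remaining service times of the customers. Their number $|X|$ is the {\em level} of $X$. If nobody arrives, then after time $s$ the state becomes $\theta_sX$: each pair is replaced by $(x+s,r-s)$, and those with $r\le s$ are deleted. Arrivals have intensity $\lambda_{|X|}$. An arrival changes $X$ to $X\oplus r$, which is $X$ with the pair $(0,r)$ added, where $r$ has distribution $G$. This defines a Markov process $X_t$ up to a possible explosion time. Let
\[
n_t=|X_t|,\qquad \tau=\inf\{t\ge0:\ X_t=\emptyset\}.
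\]

The weights (\ref{erlang}) are normalised to have sum one when this is possible, and otherwise $\pi_0=1$. Put
\[
c_n=\pi_n\lambda_n=(n+1)\pi_{n+1},\qquad R_n=\sum_{k<n}\frac1{c_k}\quad(n\le N).
\]
Write $\av fn$ for the mean of $f(X)$ when $X$ consists of $n$ independent pairs, each distributed as the age and the residual life of a stationary renewal process with interval distribution $G$. Both components of such a pair have the density $\bar G$. Sevastyanov's measure is
\[
\mu(f)=\sum_n\pi_n\av fn .
\]

Recall that $G$ is {\em spread out} if some convolution power of it has a nonzero absolutely continuous component. Two alternative assumptions will be used.
\begin{itemize}
\item[(A)] $G$ is spread out and has finite variance.
\item[(B)] $G$ has a density $g$, and $g(x)\ge \dfrac{C_0}{x_0+x}\,\bar G(x)$ for some $C_0,x_0>0$ and all $x>0$.
\end{itemize}
Assumption (B) is the lower bound on the service intensity $g/\bar G$ used in \cite{VZ}, \cite{Ve14}. The constant $x_0$ allows for our choice of the time unit.

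\subsection{Crossing probabilities and recurrence}

Let $0\le a<b\le N$ be integers. Start the system with one new customer and $a$ old ones, whose remaining times are independent with the density $\bar G$. Let $p(a,b)$ be the probability that $n_t$ reaches $b$ before falling to $a$. In particular, $p(0,b)$ is the probability that a busy period reaches the level $b$. For exponential service $p(a,b)$ equals
\[
p^0(a,b)=\frac1{c_a(R_b-R_a)} .
\]

\begin{thm}\label{thm1}
{\rm(a)} For every $G$ and all intensities, $p(a,b)\le2p^0(a,b)$.

{\rm(b)} Under {\rm(A)}, $p(a,b)\ge\kappa\,p^0(a,b)$, where $\kappa>0$ depends only on $G$.

{\rm(c)} Let $\lambda_n=n$ for $n\ge1$. If $G$ satisfies {\rm(A)} or has infinite variance, then
\[
\lim_{a\to\infty}\frac{p(a,2a)}{p^0(a,2a)}=\frac{2}{\int x^2\,G(dx)},
\]
where $2/\infty=0$. In particular, the constant $2$ in {\rm(a)} is optimal.
\end{thm}

The system is called {\em recurrent} if a busy period ends, without explosion, with probability one.

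\begin{thm}\label{thm2}
Let $N=\infty$.

{\rm(a)} If $R_\infty=\infty$, then the system is recurrent for every $G$.

{\rm(b)} Under {\rm(A)}, the system is recurrent if and only if $R_\infty=\infty$.

{\rm(c)} If $G$ has infinite variance, or if the service time is constant, then there are positive intensities with $R_\infty<\infty$ for which the system is recurrent.
\end{thm}

Thus a spread-out $G$ has the same recurrence criterion as the exponential distribution if and only if its variance is finite.

\subsection{Convergence rate}

Now let $\sum_n\pi_n=1$, and let $\mu_t$ be the distribution of $X_t$ for $X_0=\emptyset$. The norm $\|\cdot\|_{TV}$ is the supremum of the absolute values on Borel sets. Put $\Pi_n=\sum_{k\ge n}\pi_k$ and
\[
M(t)=\sup\{\Pi_n:\ 1\le n\le N,\ R_n\Pi_n>t\},\qquad
\Psi(t)=\sum_n\pi_n\min(1,nq(t)),
\]
where the supremum of the empty set is zero. The function $M$ does not depend on $G$.

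A {\em rate function} is a positive non-increasing function $\varphi$ on $[0,\infty)$ which tends to zero and satisfies $\sup_t\varphi(t)/\varphi(4t)<\infty$. For example, $(1+t)^{-\alpha}$ is a rate function for every $\alpha>0$.

\begin{thm}\label{thm3}
Let $\sum_n\pi_n=1$ and let $\varphi$ be a rate function. Consider the following statements, as $t\to\infty$:
\begin{itemize}
\item[\rm(i)] $\PP_\emptyset(n_t=0)-\pi_0=O(\varphi(t))$;
\item[\rm(ii)] $\|\mu_t-\mu\|_{TV}=O(\varphi(t))$;
\item[\rm(iii)] $M(t)+\Psi(t)=O(\varphi(t))$.
\end{itemize}
For every $G$, {\rm(i)} and {\rm(ii)} are equivalent and imply {\rm(iii)}. Under {\rm(A)}, all three are equivalent. Under {\rm(B)}, the statements {\rm(i)} and {\rm(ii)} hold if
\begin{equation}\label{suff}
M(t/Z(t))+\Psi(t)=O(\varphi(t)).
\end{equation}
\end{thm}

For power rates the relevant condition on the intensities is
\begin{equation}\label{alpha}
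\sup_n R_n\Pi_n^{1+1/\alpha}<\infty .
\end{equation}

\begin{cor}\label{cor1}
Let $\sum_n\pi_n=1$, $\alpha>0$ and $\alpha\ne1$.

{\rm(a)} Under {\rm(A)}, $\|\mu_t-\mu\|_{TV}=O(t^{-\alpha})$ if and only if {\rm(\ref{alpha})} holds and $\bar G(t)=O(t^{-1-\alpha})$. In particular, {\rm(\ref{alpha})} is the criterion for exponential service.

{\rm(b)} Assume {\rm(\ref{alpha})}, and {\rm(B)} with $C_0=1+\beta$, where $\beta>0$ and $\beta\ne1$. Then
\[
\|\mu_t-\mu\|_{TV}=O\big(t^{-\min(\alpha,\beta,\alpha\beta)}\big).
\]
For each such pair $\alpha,\beta$ there is a system satisfying these assumptions for which no larger exponent is valid.
\end{cor}

\begin{thm}\label{thm4}
Assume {\rm(A)} or {\rm(B)}. Let $\sum_n\pi_n=1$ and $\bar n=\sum_nn\pi_n<\infty$. Suppose that $q$ is regularly varying at infinity and $M(t/Z(t))=o(q(t))$. Let $\mathcal A_t$ be the set of states in which no elapsed time exceeds $t$. Then
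\[
\|\mu_t-\mu(\,\cdot\mid\mathcal A_t)\|_{TV}=o(q(t)).
\]
Consequently, $\|\mu_t-\mu\|_{TV}\sim\bar n\,q(t)$ and, for every $k$,
\begin{equation}\label{second}
\PP_\emptyset(n_t=k)=\pi_k+\pi_k(\bar n-k)\,q(t)+o(q(t)).
\end{equation}
\end{thm}

Under $\mu(\,\cdot\mid\mathcal A_t)$ the number of customers obeys Erlang's formulae with the mean service time replaced by $1-q(t)$. For the classical loss system this is the modified-offered-load approximation, cf.\ \cite{DMW}.

\begin{rem}
If $N<\infty$ or $\limsup\lambda_n/n<1$, then $\pi_n\le C\varrho^{\,n-k}\pi_k$ for $k\le n$ and some $\varrho<1$. Hence $\bar n<\infty$, the products $R_n\Pi_n$ are bounded, and $M(t)=0$ for large $t$. Since $Z(t)=o(t)$, under {\rm(A)} or {\rm(B)} the statement {\rm(ii)} is then equivalent to $q=O(\varphi)$. In the units of \cite{Ve14}, where the service intensity is at least $C_0/(1+x)$ and $\lambda_n\le\Lambda n$ for $n\ge1$, this gives the rate $t^{1-C_0}$ whenever $C_0>1+\Lambda$.
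\end{rem}

\begin{rem}
The proof shows that {\rm(ii)} is equivalent to $\PP_\mu(\tau>t)=O(\varphi(t))$. By regeneration at $\tau$, the rate in {\rm(ii)} therefore extends to any initial distribution of remaining times with a bounded density with respect to the stationary one. If $g/\bar G$ is bounded, this covers a start from any given elapsed times.
\end{rem}

\begin{rem}
Outside {\rm(A)}, the results give necessary conditions and sufficient conditions, but no general criterion. Rates faster than every power are not considered.
\end{rem}

\section{Auxiliary results}

In this section $N<\infty$, and the weights $\pi_n$ need not be normalised. The lemmas will be applied to the system {\em truncated at $b$}, in which $\lambda_b$ is replaced by zero and $\pi_0,\dots,\pi_b$ are kept. The letter $K$ denotes constants that depend only on $G$.

Put
\[
\nu(f)=\sum_{n<N}c_n\av fn,
\]
and let $\|\cdot\|$ and $(\cdot,\cdot)$ be the norm and the scalar product of $L_2(\nu)$. Given a bounded Borel function $F$ of the state, define for $|X|<N$
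\[
v(r)(X)=F(X\oplus r)-F(X),\qquad w=\int v(r)\,G(dr).
\]
If $F=F_t$ depends on time, we write $v_t$ and $w_t$.

A bounded Borel function $F_t(X)$, $t\ge0$, is called {\em harmonic at the level $n$} if
\begin{equation}\label{harm}
F_t(X)=e^{-\lambda_ns}F_{t-s}(\theta_sX)+\int_0^s\lambda_ne^{-\lambda_nu}\int F_{t-u}(\theta_uX\oplus r)\,G(dr)\,du
\end{equation}
whenever $|X|=n$ and $s\ge0$ exceeds neither $t$ nor any remaining time in $X$. This is the complete probability formula with respect to the first arrival.

\begin{lem}\label{lem1}
Let $F$ be harmonic at the level $n$, and put $c_{-1}=0$. Then for $0\le t<t'$,
\begin{align}
\pi_n\av{F_{t'}-F_t}n&=\int_t^{t'}\big(c_n\av{w_u}n-c_{n-1}\av{w_u}{n-1}\big)\,du,\label{lin}\\
\pi_n\av{F_{t'}^2-F_t^2}n&=\int_t^{t'}\Big(2c_n\av{F_uw_u}n-2c_{n-1}\av{F_uw_u}{n-1}\nonumber\\
&\hspace{3cm}-c_{n-1}\int\av{v_u(r)^2}{n-1}\,G(dr)\Big)\,du.\label{quad}
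\end{align}
\end{lem}

\noindent{\bf Proof.} By (\ref{harm}), the function $s\mapsto F_{t-s}(\theta_sX)$ is absolutely continuous up to and including the first departure. Its derivative is $-\lambda_nw_{t-s}(\theta_sX)$.

Let $\xi_u$ consist of the ages and residual lives of $n$ independent stationary renewal processes with interval distribution $G$. Consider $F_{t'-u}(\xi_u)$ for $0\le u\le t'-t$. Between renewals its derivative is $-\lambda_nw_{t'-u}(\xi_u)$. Almost surely no two renewals coincide. At a renewal it jumps from $F_{t'-u}(\eta)$ to $F_{t'-u}(\eta\oplus r)$, where $\eta$ consists of the other $n-1$ pairs and $r$ is the new interval.

Each of the $n$ processes renews with intensity one. At its renewals $r$ has distribution $G$, and $\eta$ is independent of $r$ and consists of $n-1$ independent stationary pairs. Taking expectations, we get
\[
\av{F_t-F_{t'}}n=\int_t^{t'}\big(-\lambda_n\av{w_u}n+n\av{w_u}{n-1}\big)\,du .
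\]
Multiplication by $-\pi_n$ gives (\ref{lin}). The square of the same process has the derivative $-2\lambda_nFw$ and the jumps $2Fv+v^2$, which gives (\ref{quad}). \hfill$\Box$

\medskip

The {\em shifted system} $Y_t$ has the same $G$ and the arrival intensity $\lambda_{n+1}$ at the level $n$. It describes the other customers while one tagged customer stays in the system.

\begin{lem}\label{lem2}
The measure $\mu$ is invariant for $X_t$, and $\nu$ is invariant for $Y_t$. Moreover, $\PP_X(\tau<\infty)=1$ for $\mu$-almost all $X$, and busy periods are almost surely finite.
\end{lem}

\noindent{\bf Proof.} For bounded Borel $f$ the function $\EE_Xf(X_t)$ is harmonic at all levels. Summing (\ref{lin}) over $0\le n\le N$ and using $c_N=0$, we see that $\mu$ is invariant. The weights (\ref{erlang}) of the shifted system are proportional to $\lambda_1\cdots\lambda_n/n!$, that is, to $c_n$. So $\nu$ is invariant for $Y_t$.

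The function $f(X)=\PP_X(\tau<\infty)$ is positive, because all customers may leave before the next arrival. Let $\delta>0$. By Poincar\'e's recurrence theorem, for $\mu$-almost every starting point in $\{f>\delta\}$ the sequence $X_1,X_2,\dots$ visits this set infinitely often. L\'evy's zero--one law then gives $\tau<\infty$. Now let $\delta\to0$. By stationarity, the system is empty at arbitrarily late times. Since $\mu(\{\emptyset\})>0$, this also holds for the empty start. \hfill$\Box$

\medskip

The next lemma is the only place where $G$ needs to be spread out.

\begin{lem}\label{lem3}
Let $G$ be spread out. There are $K$ and $\ell$, depending only on $G$, with the following property. Let $\rho(t,r)\in[0,\infty]$, where $t\in\mathbb R$ and $r>0$, be Borel in $r$ and non-increasing in $t$. Suppose that for all $t,r,s$,
\begin{equation}\label{sub}
\rho(t,r+s)\le\rho(t,r)+\rho(t-r,s),\qquad
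\rho(t,r)\le\rho(t,r+s)+\rho(t-r,s).
\end{equation}
Then
\[
\rho(t,r)\le K(1+r)\int\rho(t-r-\ell,s)\,G(ds).
\]
\end{lem}

\noindent{\bf Proof.} The convolution of two bounded integrable functions is continuous. Hence some power $G^{*k}$ dominates $\delta$ times Lebesgue measure on an interval $[y,y+2\Delta]$, with $\delta,y,\Delta>0$. Put $\ell=y+2\Delta$ and $I(t)=\int\rho(t,s)\,G(ds)$.

If $s_1+\dots+s_k\le\ell$, the first inequality in (\ref{sub}) gives $\rho(t,s_1+\dots+s_k)\le\sum_i\rho(t-\ell,s_i)$. Therefore
\[
\delta\int_y^{\ell}\rho(t,s)\,ds\le kI(t-\ell).
\]
For $r\le\Delta$, integrate the second inequality in (\ref{sub}) over $s\in[y,y+\Delta]$. This gives
\[
\rho(t,r)\le\frac{2k}{\delta\Delta}\,I(t-r-\ell).
\]
For general $r$ put $m=\lceil r/\Delta\rceil$, and apply this bound to each term on the right of $\rho(t,r)\le\sum_{j=0}^{m-1}\rho(t-jr/m,r/m)$. \hfill$\Box$

\medskip

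Let $\mathcal X_L$ be the set of states in which no remaining time exceeds $L$.

\begin{lem}\label{lem4}
Let $F$ depend only on the remaining times, with $0\le F\le1$ and $F(\emptyset)=0$. If $L\ge1$ and $q(L)\le1/2$, then
\[
\mu(F^2;\mathcal X_L)\le72L\int_0^L\|v(r)\|^2\,\frac{\bar G(r)}{1+r}\,dr+M\Big(\frac L{Z(L)}\Big)+\sum_{n:\,nq(L)>1}\pi_n .
\]
\end{lem}

\noindent{\bf Proof.} Put $H=L/Z(L)$. Let $m$ be the largest integer in $[0,N]$ such that $mq(L)\le1$ and $R_n\Pi_n\le H$ for all $1\le n\le m$. The levels above $m$ have total weight $\Pi_{m+1}$. By the maximality of $m$, this is at most the sum of the last two terms in the statement.

For $n\le m$ let $\av{\cdot}n^L$ be the mean $\av{\cdot}n$ conditioned on $\mathcal X_L$. Under it the remaining times are still independent, and its density is at most $(1-q(L))^{-n}\le4$. With $f_n=\av Fn^L$ we have
\[
\av{F^2\mathbf 1_{\mathcal X_L}}n\le f_n^2+\av{(F-f_n)^2}n^L .
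\]

Since $f_0=0$, the discrete Hardy inequality \cite{Miclo} gives
\[
\sum_{n=1}^m\pi_nf_n^2\le4\max_{1\le n\le m}(R_n\Pi_n)\sum_{n<m}c_n(f_{n+1}-f_n)^2 .
\]
For $n<m$ we have $|f_{n+1}-f_n|\le4\int_0^L\av{|v(r)|}n\bar G(r)\,dr$. The inequalities of Minkowski and Cauchy--Schwarz now yield
\[
\sum_{n\le m}\pi_nf_n^2\le64H\Big(\int_0^L\|v(r)\|\bar G(r)\,dr\Big)^2
\le64L\int_0^L\|v(r)\|^2\frac{\bar G(r)}{1+r}\,dr .
\]

The Efron--Stein inequality \cite[Theorem 3.1]{BLM} bounds the variance of a function $F$ of independent variables by $\sum_i\EE(F-F^{(i)})^2$, where $F^{(i)}$ is any function not depending on the $i$th variable. Take for $F^{(i)}$ the value of $F$ with the $i$th customer deleted. Since $n\pi_n=c_{n-1}$,
\[
\sum_{n\le m}\pi_n\av{(F-f_n)^2}n^L\le4\int_0^L\|v(r)\|^2\bar G(r)\,dr
\le8L\int_0^L\|v(r)\|^2\frac{\bar G(r)}{1+r}\,dr .
\]
Adding the two estimates proves the lemma. \hfill$\Box$

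\begin{lem}\label{lem5}
Let $\varphi$ be a rate function and let $f\ge0$ be bounded on $[0,\infty)$. Suppose that for every $\varepsilon>0$ there is $C_\varepsilon$ such that $f(t)\le\varepsilon f(t/4)+C_\varepsilon\varphi(t)$ for all large $t$. Then $f=O(\varphi)$.
\end{lem}

\noindent{\bf Proof.} For small $\varepsilon$ the ratio $y=f/\varphi$ satisfies $y(t)\le y(t/4)/2+C_\varepsilon$ for $t\ge t_0$. It is bounded on $[0,t_0]$, and hence, by iteration, everywhere. \hfill$\Box$

\section{Proof of Theorem \ref{thm1}}

Truncate the system at $b$, which does not change $p=p(a,b)$. Let $F(X)$ be the probability of reaching the level $b$ before the set $\{|X|\le a\}$. It depends only on the remaining times. It equals zero for $|X|\le a$, equals one for $|X|=b$, and is harmonic at the levels in between. Note that $v(r)=0$ below the level $a$. Put
\[
J=J(a,b)=c_a\,p(a,b).
\]

\noindent{\bf I. Part (a).} By definition, $p=\av wa$. So (\ref{lin}) gives
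\begin{equation}\label{flow}
c_n\av wn=J,\qquad a\le n<b .
\end{equation}
Summing (\ref{quad}) over $a<n<b$, we obtain
\[
\sum_{n=a}^{b-2}c_n\int\av{v(r)^2}n\,G(dr)=2c_{b-1}\av{Fw}{b-1}.
\]
At the level $b-1$ we have $v(r)=w=1-F\ge0$. Adding this level gives
\begin{equation}\label{energy}
\int\|v(r)\|^2\,G(dr)=c_{b-1}\av{(1+F)w}{b-1}\le2J .
\end{equation}
By (\ref{flow}) and Jensen's inequality, the left side is at least $\sum_{a\le n<b}J^2/c_n$. Hence $J\le2/(R_b-R_a)$, which is (a).

\medskip

\noindent{\bf II. Part (b).} Compare the systems started from $X\oplus r$ and $X\oplus(r+s)$. Until time $r$ the other customers form the same shifted system $Y$ in both. If $|Y_u|+1$ is outside $(a,b)$ for some $u<r$, the two systems have the same outcome. Otherwise at time $r$ they differ by one customer with remaining time $s$. By the Markov property,
\begin{equation}\label{cocycle}
v(r+s)-v(r)=Q_rv(s),
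\end{equation}
where
\[
Q_rf(X)=\EE_X\big[f(Y_r);\ a<|Y_u|+1<b\ \text{ for all }u<r\big].
\]
By Lemma \ref{lem2} and Jensen's inequality, $Q_r$ is a contraction in $L_2(\nu)$. So $\rho(t,r)=\|v(r)\|$ satisfies (\ref{sub}). Under (A), Lemma \ref{lem3} and (\ref{energy}) give
\begin{equation}\label{linear}
\|v(r)\|\le K(1+r)\sqrt J .
\end{equation}
On the other hand,
\begin{equation}\label{tele}
1=\av Fb-\av Fa=\int_0^\infty\sum_{n=a}^{b-1}\av{v(r)}n\,\bar G(r)\,dr .
\end{equation}
The inner sum is at most $(R_b-R_a)^{1/2}\|v(r)\|$. Therefore
\[
1\le KZ(\infty)\sqrt{J(R_b-R_a)},
\]
which is (b).

\medskip

\noindent{\bf IIIa. Part (c): an almost invariant function.} Let $\lambda_n=n$ for $n\ge1$, and let $b=2a$. The $c_n$ are constant, so $p^0=1/a$. Multiply the weights by a constant to make $c_n=1/a$. Then the indicator $\chi$ of the levels $a,\dots,2a-1$ has $\|\chi\|=1$. We claim that for every fixed $L$,
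\begin{equation}\label{almost}
\sup_{u\le L}\|Q_u^*\chi-\chi\|\to0,\qquad a\to\infty .
\end{equation}
Since $\|Q_u^*\chi-\chi\|^2\le2-2(\chi,Q_u\chi)$, it suffices to show that $(\chi,Q_u\chi)\to1$ uniformly in $u\le L$.

Before leaving the range that defines $Q_u$, the system $Y$ is a branching process. Each customer, including the tagged one, produces arrivals at rate one. The mean size $z(u)$ of the family of one old customer is at most $e^u$ and solves
\[
z(u)=q(u)+\int_0^uz(s)\bar G(u-s)\,ds .
\]
Thus $z\equiv1$. The numbers of births and of deaths in a family are non-decreasing in $u$, and both have mean $u$. So the law of large numbers for independent families holds uniformly on $[0,L]$. The number of descendants of the tagged customer by time $L$ is finite, and its distribution does not depend on $a$.

Hence, started from $n$ old customers, the branching process stays within $o(n)$ of $n$ on $[0,L]$ with probability tending to one. Under the measure $\chi\nu$ the number $n$ is uniform on $\{a,\dots,2a-1\}$. This proves (\ref{almost}). Choose $L_a\to\infty$ so slowly that $\varepsilon_a=\sup_{u\le L_a}\|Q_u^*\chi-\chi\|\to0$.

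\medskip

\noindent{\bf IIIb. Part (c): the limit.} By (a), $ap\le2$. Consider any subsequence along which $ap\to\vartheta>0$. Put
\[
m(r)=(\chi,v(r))/p,\qquad y(r)=\|v(r)\|/p\ge|m(r)| .
\]
By (\ref{flow}) and (\ref{energy}),
\begin{equation}\label{my}
\int m\,dG=1,\qquad\int y^2\,dG\le\frac2{ap}.
\end{equation}
By (\ref{cocycle}), $|m(u+r)-m(u)-m(r)|\le\varepsilon_ay(r)$ for $u\le L_a$. The integral $\int_0^s(m(u+r)-m(u))\,du$ is symmetric in $r$ and $s$. Consequently,
\[
|s\,m(r)-r\,m(s)|\le\varepsilon_a\big(s\,y(r)+r\,y(s)\big),\qquad r,s\le L_a .
\]
Integrate over $s\le L_a$ with respect to $G$. The integrals of $s$ and of $m(s)$ both tend to one; for the second use (\ref{my}) and Cauchy--Schwarz. We obtain, uniformly in $r\le L_a$,
\begin{equation}\label{mr}
|m(r)-r|\le o(1)\,(r+y(r)).
\end{equation}
In particular $r\le(1+o(1))y(r)$, and (\ref{my}) gives $\int r^2\,G(dr)\le2/\vartheta$. If the variance is infinite, no such subsequence exists, and $ap\to0$.

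Under (A), $ap\ge\kappa$ by (b), and $y(r)\le K(1+r)$ by (\ref{linear}). So (\ref{mr}) gives $m(r)\to r$ for every $r$. The identity (\ref{tele}) reads $1=ap\int m(r)\bar G(r)\,dr$. By dominated convergence, $1=\frac\vartheta2\int r^2\,G(dr)$. This identifies the limit. Uniform distributions on short intervals around $1$ show that the constant $2$ is optimal. \hfill$\Box$

\section{Proof of Theorem \ref{thm2}}

{\bf I. Parts (a) and (b).} A busy period that never reaches $b$ is also a busy period of the truncated system, so it ends almost surely by Lemma \ref{lem2}. A busy period that ends without explosion has a finite maximal level. Thus the system is recurrent if and only if the non-increasing sequence $p(0,b)$ tends to zero. Parts (a) and (b) now follow from Theorem \ref{thm1}.

\medskip

\noindent{\bf II. Reduction of (c) to finite ranges.} In the stationary system truncated at $b$, the number $J(a,b)$ is, up to the normalisation of the weights, the mean number per unit time of arrivals that find $a$ customers and after which $b$ is reached before $a$. Each passage from $0$ to $b$ contains such an arrival. So on any time interval the number of passages from $0$ to $b$ that begin there exceeds the number of such arrivals by at most one. Hence
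\begin{equation}\label{mono}
J(0,b)\le J(a,b).
\end{equation}

Both $p(a,b)$ and $p^0(a,b)$ involve only the intensities $\lambda_{a+1},\dots,\lambda_{b-1}$. Suppose that we can choose disjoint ranges $[a_k,b_k]$, $k\ge1$, and positive intensities inside them, such that
\begin{equation}\label{gadget}
p(a_k,b_k)\le4^{-k}p^0(a_k,b_k).
\end{equation}
Every positive sequence $(c_n)$ arises from a system, with $\lambda_n=nc_n/c_{n-1}$ for $n\ge1$. The chosen intensities determine $c_n$, $a_k\le n<b_k$, up to a common factor. Choose this factor so that $R_{b_k}-R_{a_k}=2^{-k}$, and put $c_n=2^n$ for all remaining $n$. Then $R_\infty<\infty$. But (\ref{mono}) and (\ref{gadget}) give $c_0\,p(0,b_k)\le2^{-k}$, so the system is recurrent.

For infinite variance, the ranges required in (\ref{gadget}) exist by Theorem \ref{thm1}(c).

\medskip

\noindent{\bf III. Constant service times.} Fix any $a$, and put
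\[
b=a+3,\qquad\lambda_{a+1}=(a+1)/\varepsilon,\qquad\lambda_{a+2}=(a+2)\varepsilon .
\]
Then $p^0(a,b)=1/(2+\varepsilon)$. It remains to show that $p(a,b)\to0$ as $\varepsilon\to0$.

Condition on the remaining times of the $a$ old customers, which are distinct points of $(0,1)$. Fix an integer $k$, and follow the system until time $k+1$ or until it leaves $(a,b)$. Attach to each visit to the level $a+1$ an independent exponential arrival clock of rate $\lambda_{a+1}$. The number of visits is bounded, because at most $a+2$ customers depart per unit time. With probability tending to one, all these clocks are shorter than $\sqrt\varepsilon$ and nobody arrives at the level $a+2$. On this event, for small $\varepsilon$, the old customers and their successors are replaced one at a time, at moments separated from the integers.

The other two customers arrive at times $0$ and $\varepsilon D_0$. They or their successors depart near the integer $j\ge1$, with a gap denoted by $\varepsilon D_{j-1}$. Let $\varepsilon E_j$ and $\varepsilon E_j'$ be the clocks started by these two departures. The variables $D_0,E_j,E_j'$ are independent and exponential with rate $a+1$. If $E_j>D_{j-1}$, the second customer leaves before the first is replaced, and the level $a$ is reached. Otherwise
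\[
D_j=D_{j-1}-E_j+E_j' .
\]
Continue this recursion for all $j$. It defines a non-degenerate symmetric random walk, and
\[
\limsup_{\varepsilon\to0}p(a,b)\le\PP(D_1>0,\dots,D_k>0).
\]
The right side tends to zero as $k\to\infty$. \hfill$\Box$

\section{Proof of Theorem \ref{thm3}}

{\bf I. The stationary regime.} We first extend Lemma \ref{lem2} for $\mu$ to $N=\infty$. By Cauchy--Schwarz,
\[
R_b\ge\sum_{n=1}^b\frac1{n\pi_n}\ \sum_{n=1}^b\pi_n\ge\Big(\sum_{n=1}^bn^{-1/2}\Big)^2\to\infty .
\]
A path that starts at a level not exceeding $a$ and reaches $b$ by time $t$ contains an arrival of the kind counted by $J(a,b)$. Until it reaches $b$, it is a path of the truncated system. So Theorem \ref{thm1}(a) gives
\begin{equation}\label{noexpl}
\PP_\mu\Big(\sup_{s\le t}n_s\ge b\Big)\le\Pi_{a+1}+\frac{2t}{R_b-R_a}.
\end{equation}
Letting $b\to\infty$ and then $a\to\infty$, we see that the left side tends to zero. Hence there is no explosion, and the invariance of $\mu$ follows from that for the truncated systems. The last part of the proof of Lemma \ref{lem2} now applies unchanged. Thus
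\[
T(t):=\PP_\mu(\tau>t)\to0 .
\]

\medskip

\noindent{\bf IIa. (i) implies $T=O(\varphi)$.} Let $\bar B(s)$ be the probability that a busy period lasts longer than $s$. Let $\omega_s$ be the distribution of the state at time $s$ after its beginning, restricted to this event. Put $p_0(t)=\PP_\emptyset(n_t=0)$ and $e(t)=p_0(t)-\pi_0$. Decomposition at the last arrival to the empty system gives
\begin{align}
\mu_t&=p_0(t)\delta_\emptyset+\lambda_0\int_0^tp_0(t-s)\,\omega_s\,ds,\label{last1}\\
\mu&=\pi_0\delta_\emptyset+\lambda_0\pi_0\int_0^t\omega_s\,ds+\PP_\mu(X_t\in\cdot\,,\ \tau>t).\label{last2}
\end{align}
Taking total masses in (\ref{last2}), we find $T(t)=c_0\int_t^\infty\bar B(s)\,ds$. In particular, $\bar B$ is integrable and
\begin{equation}\label{busy}
\bar B(t/2)\le\frac{4T(t/4)}{c_0t}.
\end{equation}
Comparison of the total masses in (\ref{last1}) and (\ref{last2}) gives
\[
T(t)=e(t)+\lambda_0\int_0^te(t-s)\bar B(s)\,ds .
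\]
Assume (i), and split the integral at $t/2$. The first part is $O(\varphi(t))$. The second is at most $\bar B(t/2)\int_0^{t/2}|e(u)|\,du$, which is $o(1)\,T(t/4)$ by (\ref{busy}). Lemma \ref{lem5} gives $T=O(\varphi)$.

\medskip

\noindent{\bf IIb. $T=O(\varphi)$ implies (ii).} The function $d(t)=\|\mu_t-\mu\|_{TV}$ is non-increasing. Let $\sigma_k$ be the end of the $k$th busy period for the empty start. In the stationary system, the $k$th busy period after $\tau$ ends at a time distributed as $\tau+\sigma_k$, with independent summands.

The $k$ idle periods contribute to $\sigma_k$ an independent gamma variable of shape $k$. Therefore the total variation distance $\varepsilon_k$ between the distributions of $\sigma_k$ and $\tau+\sigma_k$ tends to zero as $k\to\infty$. In either system, given that this regeneration time equals $u\le t/2$, the distribution at time $t$ differs from $\mu$ by $\mu_{t-u}-\mu$. Integrating over $u$ and subtracting the two results, we get
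\begin{equation}\label{smooth}
d(t)\le2\varepsilon_k\,d(t/2)+2\PP(\tau+\sigma_k>t/2).
\end{equation}
A rate function decays no faster than some power. Hence (\ref{busy}) gives $\PP(\sigma_k>t/4)=o(\varphi(t))$ for fixed $k$. The last term of (\ref{smooth}) is thus $O(\varphi(t))$, and (ii) follows from Lemma \ref{lem5}.

The same argument, with $\tau$ replaced by a constant $s$, bounds $\|\mu_t-\mu_{t-s}\|_{TV}$ by the right side of (\ref{smooth}), whose last term is then $o(\varphi(t))$. Since $k$ is arbitrary,
\begin{equation}\label{shift}
p_0(t)-p_0(t-s)=o(\varphi(t))\quad\text{for every fixed }s .
\end{equation}
This will be used in Section 8. Clearly (ii) implies (i), so both are equivalent to $T=O(\varphi)$.

\medskip

\noindent{\bf III. Lower bounds.} If some remaining time exceeds $t$, then $\tau>t$. So
\[
T(t)\ge\sum_n\pi_n\big(1-(1-q(t))^n\big)\ge\Psi(t)/2 .
\]
If $n_t\ge n\ge1$ and $\tau\le t$, then some busy period that begins in $[0,t]$ reaches $n$. The mean number of such periods is $tc_0\,p(0,n)$. By Theorem \ref{thm1}(a),
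\[
T(t)\ge\Pi_n-2t/R_n .
\]
If $R_n\Pi_n>4t$, the right side is at least $\Pi_n/2$. Thus $T(t)\ge M(4t)/2$, and (ii) implies (iii).

\medskip

\noindent{\bf IVa. The energy bound.} Assume (A) or (B). Truncate the system at $b$, taking $b=N$ if $N<\infty$. Put
\[
F_t(X)=\PP_X(\tau>t),\quad t\in\mathbb R,\qquad U(t)=\mu(F_t^2).
\]
Thus $F_t\equiv1$ for $t<0$. For $t\ge0$ the function $F_t$ vanishes at $\emptyset$ and is harmonic at the levels $1,\dots,b$. Let
\[
\rho(t,r)=\Big(\int_t^\infty\|v_u(r)\|^2\,du\Big)^{1/2}.
\]
Summing (\ref{quad}) over $1\le n\le b$ and letting $t'\to\infty$, we obtain
\begin{equation}\label{energy2}
\int\rho(t,r)^2\,G(dr)\le U(t),\qquad t\ge0 .
\end{equation}

The system cannot become empty while a tagged customer stays in it. So for all $t\in\mathbb R$,
\begin{equation}\label{tag}
F_t(X\oplus r)=\EE_XF_{t-r}(Y_r),\qquad F_t(X\oplus(r+s))=\EE_XF_{t-r}(Y_r\oplus s).
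\end{equation}
Subtracting and using the invariance of $\nu$, we get
\[
\|v_t(r+s)-v_t(r)\|\le\|v_{t-r}(s)\| .
\]
Hence $\rho$ satisfies (\ref{sub}). We claim that
\begin{equation}\label{weighted}
\int_0^L\rho(t/2,r)^2\,\frac{\bar G(r)}{1+r}\,dr\le KU(t/4),\qquad t\ge4(L+\ell).
\end{equation}
Under (A), Lemma \ref{lem3} and (\ref{energy2}) give $\rho(t/2,r)^2\le K(1+r)^2U(t/4)$ for $r\le L$, and (\ref{weighted}) follows because $Z$ is bounded. Under (B), $\bar G(r)/(1+r)\le Kg(r)$, so (\ref{weighted}) follows directly from (\ref{energy2}), with $\ell=0$.

Apply Lemma \ref{lem4} to $F_u$ and average over $u\in[t/2,t]$. Since $F_t\le F_u$, the bound (\ref{weighted}) gives
\begin{equation}\label{key}
\mu(F_t^2;\mathcal X_L)\le K\frac Lt\,U(t/4)+M\Big(\frac L{Z(L)}\Big)+\sum_{n:\,nq(L)>1}\pi_n
\end{equation}
whenever $L\ge1$, $q(L)\le1/2$ and $t\ge4(L+\ell)$. Truncation can only decrease the last two terms. By (\ref{noexpl}), the other terms converge as $b\to\infty$ to their values for the original system. So (\ref{key}) holds for the original system, to which $F_t$ and $U$ refer from now on.

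\medskip

\noindent{\bf IVb. The upper bound.} Under (A) the function $Z$ is bounded, so (iii) implies (\ref{suff}). It therefore suffices to deduce $T=O(\varphi)$ from (\ref{suff}), under (A) or (B).

Both $\mu(\mathcal X_L^c)$ and the last term of (\ref{key}) are at most $\Psi(L)$. Take $L=\delta t$ with a small fixed $\delta>0$. For large $t$ we obtain
\[
U(t)\le K\delta\,U(t/4)+C_\delta\,\varphi(t).
\]
By Lemma \ref{lem5}, $U=O(\varphi)$. Finally, by stationarity and Cauchy--Schwarz,
\[
T(2t)=\EE_\mu\big[F_t(X_t);\ \tau>t\big]\le\sqrt{T(t)U(t)}\le\varepsilon T(t)+U(t)/\varepsilon
\]
for every $\varepsilon>0$. Since $T$ is non-increasing, Lemma \ref{lem5} gives $T=O(\varphi)$. \hfill$\Box$

\section{Proof of Corollary \ref{cor1}}

By the definition of $M$, the bound $M(t)\le Ct^{-\alpha}$ for all $t>0$ means that $\Pi_n\le C(R_n\Pi_n)^{-\alpha}$ for all $n$. So $M(t)=O(t^{-\alpha})$ is equivalent to (\ref{alpha}).

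Next, (\ref{alpha}) implies $\Pi_n=O(n^{-\alpha})$. Only $N=\infty$ needs a proof. By Cauchy--Schwarz,
\[
R_{2n}\ge n^2\Big/\sum_{k=n}^{2n-1}c_k\ge\frac n{2\Pi_n}.
\]
So $y_n=n^\alpha\Pi_n$ satisfies $y_{2n}^{1+1/\alpha}\le Cy_n$. It is therefore bounded along the powers of two, and hence for all $n$. Since $\alpha\ne1$, summation by parts now gives
\begin{equation}\label{psi}
\pi_1q(t)\le\Psi(t)\le Cq(t)^{\min(\alpha,1)}.
\end{equation}

(a) Since $\bar G$ is monotone, $q(t)=O(t^{-\alpha})$ is equivalent to $\bar G(t)=O(t^{-1-\alpha})$. Necessity follows from Theorem \ref{thm3} and the left inequality in (\ref{psi}). Sufficiency follows from the right inequality. For $\alpha<1$ we use here that finite variance implies $q(t)=O(1/t)$.

(b) Assumption (B) gives $\bar G(x)\le(1+x/x_0)^{-1-\beta}$. Thus $q(t)=O(t^{-\beta})$ and $Z(t)=O(t^{1-\min(\beta,1)})$. Hence
\[
M(t/Z(t))=O\big(t^{-\alpha\min(\beta,1)}\big),\qquad\Psi(t)=O\big(t^{-\beta\min(\alpha,1)}\big),
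\]
and Theorem \ref{thm3} gives the stated rate.

For optimality take $\bar G(x)=(1+x/\beta)^{-1-\beta}$, and choose the intensities so that $\pi_n$ is proportional to $(n+1)^{-1-\alpha}$. Then $G$ has mean one and satisfies (B) with $C_0=1+\beta$ and $x_0=\beta$. Also $\Pi_n\asymp n^{-\alpha}$ and $R_n\asymp n^{1+\alpha}$, so (\ref{alpha}) holds. In this example
\[
M(t)+\Psi(t)\asymp t^{-\alpha}+t^{-\beta\min(\alpha,1)}\asymp t^{-\min(\alpha,\beta,\alpha\beta)} .
\]
Since (ii) implies (iii), no larger exponent is possible. \hfill$\Box$

\section{Proof of Theorem \ref{thm4}}

The function $q$ is a rate function, and $\Psi\le\bar nq$. By Section 6, the functions $T$, $U$ and $e$ are $O(q)$, and (\ref{shift}) holds with $\varphi=q$. The measure $\nu$ has finite mass $\sum_nc_n=\bar n$. So step I of Section 6 applies to the shifted system and shows that $\nu$ is invariant for it also when $N=\infty$.

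\medskip

\noindent{\bf I.} We first prove that
\begin{equation}\label{W}
W(t):=\mu(F_t^2;\mathcal X_t)=o(q(t)).
\end{equation}
Fix a small $\delta>0$ and use (\ref{key}) with $L=\delta t$. Its second term is $o(q(t))$ by assumption, and so is the third because $\bar n<\infty$. Thus
\[
\mu(F_t^2;\mathcal X_{\delta t})\le(C\delta+o(1))\,q(t),
\]
where $C$ does not depend on $\delta$.

In a state from $\mathcal X_t\setminus\mathcal X_{\delta t}$ some customer has a remaining time in $(\delta t,t]$. Sum over such customers, and use $n\pi_n=c_{n-1}$, the first identity in (\ref{tag}) and the invariance of $\nu$. This gives
\begin{align*}
\mu(F_t^2;\mathcal X_t\setminus\mathcal X_{\delta t})&\le\int_{\delta t}^t\nu(F_{t-r})\,\bar G(r)\,dr\\
&\le\nu(F_{\delta t})\,q(\delta t)+\bar n\big(q((1-\delta)t)-q(t)\big).
\end{align*}
The finite measure $\nu$ is absolutely continuous with respect to $\mu$, so $\nu(F_{\delta t})\to0$. Divide by $q(t)$, let $t\to\infty$ and then let $\delta\to0$. Regular variation yields (\ref{W}).

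\medskip

\noindent{\bf II.} Apply the Markov property at time $\delta t$, and distinguish whether or not the state at that time lies in $\mathcal X_{(1-\delta)t}$. By Cauchy--Schwarz,
\[
T(t)\le\bar n\,q((1-\delta)t)+\sqrt{T(\delta t)\,W((1-\delta)t)} .
\]
Since $\delta$ is arbitrary, (\ref{W}) gives $T(t)\le(\bar n+o(1))q(t)$. On the other hand, by dominated convergence,
\begin{equation}\label{old}
\mu(\mathcal A_t^c)=\sum_n\pi_n\big(1-(1-q(t))^n\big)\sim\bar n\,q(t).
\end{equation}
The measure $\tilde\mu_t=\PP_\mu(X_t\in\cdot\,,\ \tau\le t)$ is carried by $\mathcal A_t$ and does not exceed $\mu$. Hence
\begin{equation}\label{close}
\|\mu(\,\cdot\cap\mathcal A_t)-\tilde\mu_t\|_{TV}=T(t)-\mu(\mathcal A_t^c)=o(q(t)).
\end{equation}

\medskip

\noindent{\bf III.} By (\ref{last1}) and (\ref{last2}),
\[
\Big\|\mu_t-\frac{p_0(t)}{\pi_0}\,\tilde\mu_t\Big\|_{TV}\le\lambda_0\int_0^t|e(t-s)-e(t)|\,\bar B(s)\,ds .
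\]
The integral over $s\le t/2$ is $o(q(t))$ by (\ref{shift}) and dominated convergence. The integral over $s>t/2$ is at most $\bar B(t/2)\,o(t)$, which is $o(q(t))$ by (\ref{busy}).

Together with (\ref{close}), this shows that $\mu_t$ is within $o(q(t))$ of a multiple of $\mu(\,\cdot\mid\mathcal A_t)$. Comparison of total masses shows that the factor is $1+o(q(t))$. This proves the first assertion. The other two follow from (\ref{old}) and the identities
\[
\|\mu(\,\cdot\mid\mathcal A_t)-\mu\|_{TV}=\mu(\mathcal A_t^c),\qquad
\mu(|X|=k\mid\mathcal A_t)=\frac{\pi_k(1-q(t))^k}{1-\mu(\mathcal A_t^c)} .
\]
\hfill$\Box$

\end{document}
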